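\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{The self-concordant perceptron can overfit despite a constant margin: the cost of testing for separation.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\subsection*{Abstract}

The self-concordant perceptron follows a central path and stops at the first tested point which separates the data. This paper asks whether that point classifies new data. We consider exact centers and $M$ independent examples of norm at most $1$ and margin $\rho$, in unrestricted dimension. With the original decay $1-1/\sqrt M$, the output can misclassify $99\%$ of the distribution with probability $99\%$, for a constant margin and a dimension proportional to $M$. The cause is the number of separation tests. If $K\geq1$ tests, fixed in advance, are made before the final part of the path, then the expected error is $O((K^2/(\rho^5M))^{1/3})$. In the worst case over schedules and distributions, all three exponents are optimal. The final part of the path has worst-case error of order $1/(\rho\sqrt M)$, and extending it to negative parameters recovers the rate of the support vector machine.

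\section{Introduction}

Linear separation asks for $x$ such that $Ax>\mathbf 0$, where the rows $a_1,\dots,a_M\in\mathbb R^N$ of $A$ are examples multiplied by their labels. It is what remains of the support vector machine (SVM) when the cost on the norm is dropped. Chan-Hon-Tong \cite{chan} solves it by following the minimizers $w(\delta)$ of
\[
F_\delta(v)=\delta\,\mathbf 1^Tv+\frac12v^TAA^Tv-\sum_{i=1}^M\log v_i .
\]
The parameter $\delta$ is multiplied by $1-1/\sqrt M$ until $x(\delta)=A^Tw(\delta)$ separates the data. In \cite{chan}, the quadratic term is divided by $\mu=\sum_{i,j}|a_i^Ta_j|$ instead of $2$, and $\delta$ starts at $1$. After rescaling $v$, this is the above path started at $\delta_0=\sqrt{\mu/2}$. Path following on such functions also appears in the work of Khachiyan and Kalantari \cite{kk}.

In machine learning, the rows are drawn independently from a distribution, and the quantity of interest is
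\[
\err(x)=\Prob(a_0^Tx\leq0)
\]
for a fresh row $a_0$. Let $\mathcal P_\rho$ be the set of distributions, in any finite dimension, for which some unit vector $u$ satisfies $\|a\|\leq1$ and $a^Tu\geq\rho$ almost surely. On $\mathcal P_\rho$, the SVM has expected error $O(1/(\rho^2M))$, which is optimal. The classical perceptron has the same rate, although it also stops as soon as it separates the data \cite{vc,hk}.

Existing tools do not settle the case of the self-concordant perceptron. Bounds valid for every separator \cite{behw} need $M\gg N$. Margin bounds and uniform stability bounds \cite{be} need most training examples to stay away from the hyperplane, which the stopping test does not ensure. The end point $x(0)$ is an analytic center of the version space, a type of classifier proposed by Trafalis and Malyscheff \cite{tm}, but the algorithm stops before reaching it.

\section{Motivation}

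A \emph{schedule} is a decreasing sequence $\delta_k\to0$. The algorithm returns the first $x(\delta_k)$ which separates the data. A schedule is \emph{geometric} if $\delta_k=\delta_0(1-\theta)^k$, and \emph{fixed} if it does not depend on the data. Centers are exact throughout: the rounding of \cite{chan} is not modeled. The letters $c,C$ denote positive absolute constants which may change from line to line.

The first result is that the original algorithm can fail to learn.

\paragraph{Theorem 1.}
\emph{Let $0<\eta\leq1/2$, $B\geq1$ and $\rho=\eta^2/(15360B)$. For all large $M$, there is a distribution in $\mathcal P_\rho$, on unit vectors of dimension $\lceil2M/\eta\rceil+2$, with the following property. With probability at least $1-\eta$, every geometric schedule with $\delta_0\geq\rho M/2$ and $0<\theta\leq B/\sqrt M$ returns $x$ with $\err(x)\geq1-\eta$.}

\medskip
This covers the schedule of \cite{chan}, because $\mu\geq\|\sum_ia_i\|^2\geq\rho^2M^2$. The main result measures the cost of each test.

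\paragraph{Theorem 2.}
\emph{On $\mathcal P_\rho$, a fixed schedule with at most $K\geq1$ values above $1$ returns $x$ with}
\[
\E\,\err(x)\leq C\left(\frac{K^2}{\rho^5M}\right)^{1/3}.
\]
\emph{Conversely, if $\rho\leq1/6$ and $M\geq C/\rho^2$, then for every $K\geq1$ there are such a schedule and a distribution in $\mathcal P_\rho$ with $\E\,\err(x)\geq c\min\{1,(K^2/(\rho^5M))^{1/3}\}$.}

\medskip
So, for a constant margin $\rho\leq1/6$, a budget of $K$ tests guarantees a vanishing error if and only if $K=o(\sqrt M)$. The last result shows that stopping later repairs the algorithm.

\paragraph{Theorem 3.}
\emph{On $\mathcal P_\rho$, any schedule with no value above $1$ has expected error at most $7/(\rho\sqrt M)$. For fixed $D\geq0$,}
\[
\E\,\err(x(-D))\leq\frac1{\max(1,D)\,\rho\sqrt M}+\frac1{\rho^2M}.
\]
\emph{Both bounds are tight up to constants when $\rho\leq1/6$, $M\geq1/\rho^2$ and $D\leq\rho\sqrt M$.}

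\begin{table}[ht]
\centering
\begin{footnotesize}
\begin{tabular}{c||c|c}
rule & worst-case expected error & proof\\\hline\hline
schedule of \cite{chan} & does not tend to $0$ & 3.3\\\hline
worst fixed schedule with $K$ tests above $1$ & $\Theta((K^2/(\rho^5M))^{1/3})$ & 3.5, 3.6\\\hline
halving $\delta$ from $\sqrt M$ & $\Theta((\rho^5M)^{-1/3})$ & 3.7\\\hline
no test above $1$ & $\Theta((\rho^2M)^{-1/2})$ & 3.4, 3.6\\\hline
$\delta=-\rho\sqrt M$ & $\Theta((\rho^2M)^{-1})$ & 3.4, 3.6\\\hline\hline
SVM, classical perceptron & $\Theta((\rho^2M)^{-1})$ & \cite{vc,hk}
\end{tabular}
\end{footnotesize}
\caption{Error on $\mathcal P_\rho$ for small $\rho$ and $M\geq C/\rho^2$. All rates are capped at $1$.}
\end{table}

Two effects explain these rates:
\begin{itemize}
\item An example can raise its own score by about $1/\delta$ by belonging to the sample. So there is a narrow window in which training examples are correct while similar unseen examples are wrong. Frequent tests find this window. The lower bounds create it by giving each example a private direction, a familiar device in the study of memorization (see e.g.\ \cite{nk}).
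\item Sampling noise makes any single test unlikely to land in the window. The main work is to prove that this noise cannot be removed: the margin assumption forces most scores near zero to fluctuate.
\end{itemize}

\section{The error of the self-concordant perceptron}

\subsection{Well-known theorems}

\subsubsection{Exchangeability}
Suppose that, in every sample of size $n$, at most $k$ indices have some symmetrically defined property. Then a given index has it with probability at most $k/n$. This remains true conditionally on any symmetric event. It is the leave-one-out principle of \cite{vc}.

\subsubsection{Hoeffding decomposition}
A square integrable function $g$ of $M$ independent variables is an orthogonal sum $\sum_Ig_I$, where $g_I$ depends on the variables in $I$ and is centered in each of them \cite{es}. Let $g^i$ be any function not depending on variable $i$, and $g^{ij}$ any function depending on neither $i$ nor $j$. Orthogonal projection gives
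\begin{equation}\label{es}
\Var\,g\leq\sum_i\E(g-g^i)^2,\quad
\sum_I\binom{|I|}2\E g_I^2\leq\sum_{i<j}\E(g-g^i-g^j+g^{ij})^2 .
\end{equation}
Now let $g$ be symmetric, and evaluate it on the $M+1$ subsamples of size $M$ of an i.i.d.\ sample of size $M+1$. The sum of the squared deviations of these values from their average has expectation $\sum_I|I|\,\E g_I^2$. This is the jackknife identity \cite{es}.

\subsubsection{Normal approximation}
Let $X_1,\dots,X_M$ be independent, and let $L=\sum_i\xi_i(X_i)$ have centered terms and variance $1$. Let $R$ be a function of all the variables, and $R_i$ a function not depending on $X_i$. Chen and Shao \cite{cs} prove that the distribution function of $L+R$ differs uniformly from the standard normal one by at most
\begin{equation}\label{be}
C\sum_i\E|\xi_i|^3+\E|LR|+\sum_i\E|\xi_i\,(R-R_i)| .
\end{equation}

\subsection{The path and its optimality conditions}

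Consider a sample of size $n$ with margin $\rho$. For $v\geq\mathbf 0$ we have $\|A^Tv\|\geq\rho\mathbf 1^Tv$. So $F_\delta$ has a unique minimizer for every real $\delta$, and it is smooth in $\delta$. Writing $w=w(\delta)$ and $x=x(\delta)$, the gradient condition gives
\begin{equation}\label{opt}
x=\sum_iw_ia_i,\qquad\frac1{w_i}=\delta+a_i^Tx,\qquad
\rho^2(\mathbf 1^Tw)^2\leq\|x\|^2=n-\delta\mathbf 1^Tw .
\end{equation}
In particular, $x$ minimizes $\frac12\|x\|^2-\sum_i\log(\delta+a_i^Tx)$. It separates the sample whenever $\delta<\rho/\sqrt n$, so every schedule terminates. For $\delta<0$, the points $x(\delta)/|\delta|$ form the central path of the homogeneous hard-margin SVM.

The proofs are ordered as follows:
\begin{itemize}
\item first, the counterexample of Theorem 1;
\item then, the upper bounds, for all small $\delta$ at once and for one large $\delta$ at a time;
\item finally, the matching lower bounds and the case of geometric schedules.
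\end{itemize}

\subsection{Failure of the short decay}

\subsubsection{The distribution}
Let $q=\eta/2$, $Z=30/q^2$ and $r=1/(64BZ)=2\rho$. Put
\[
\alpha=\frac rq\Big(1-q+\frac4{q\sqrt M}\Big).
\]
For large $M$, we have $r/(2q)\leq\alpha\leq r/q\leq1/2$. Take orthonormal vectors $e_1,e_2$ and $f_j$, for $1\leq j\leq\lceil2M/\eta\rceil$. A row is
\[
-\alpha e_1+\sqrt{1-\alpha^2}\,e_2\ \text{ with probability }q,\qquad
re_1+\sqrt{1-r^2}\,f_j\ \text{ otherwise},
\]
with $j$ uniform. The vector $u=(e_1+\sqrt3e_2)/2$ gives margin $\rho$.

Let $m$ count the rows of the first type, let $n_j$ count those using $f_j$, and let $s=\sum_ia_i$. The coordinate $s_1$ has mean $-4r\sqrt M/q$ and variance at most $4r^2M/q$. Also $\E\sum_jn_j^2\leq2M$. By the inequalities of Chebyshev and Markov, with probability at least $1-q-o(1)\geq1-\eta$,
\[
-\frac{6r\sqrt M}q\leq s_1\leq-\frac{2r\sqrt M}q,\qquad m\geq0.9qM,\qquad\sum_jn_j^2\leq M^{3/2}.
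\]
Assume this event. In this subsection only, implicit constants may depend on $\eta$ and $B$.

\subsubsection{The beginning of the path}
Put $\zeta=\delta^{-2}$, $y=\delta x(\delta)$ and $\lambda_i=1/(1+\zeta a_i^Ty)$, so that $y=\sum_i\lambda_ia_i$. For $\zeta\leq1/(4M)$, the bound $\|x\|\leq\sqrt M$ gives $\lambda_i\in[2/3,2]$ and $\|y\|\leq2M$. It also gives $y(0)=s$.

Differentiation yields $(I+\zeta P)y'=-Py$ with $P=\sum_i\lambda_i^2a_ia_i^T$. Hence
\[
\|y'\|\leq8M^2,\qquad y=s-\zeta\sum_i(a_i^Ts)a_i+O(\zeta^2M^3).
\]
At $\zeta=ZM^{-3/2}$, the first coordinate is therefore
\[
y_1=s_1+\zeta\alpha(1-\alpha^2)m^2+O(1)\geq\frac{3r\sqrt M}q-O(1)>0 .
\]
So $y_1$ has a first zero $\zeta^*\leq ZM^{-3/2}$. Moreover $\zeta^*\geq|s_1|/(8M^2)>\delta_0^{-2}$ for large $M$.

\subsubsection{Termination}
Let $\zeta$ be the last scheduled value strictly below $\zeta^*$. Then $\zeta^*-\zeta\leq2\theta\zeta^*$, so $-16BZ\leq y_1(\zeta)<0$. Rows of the first type have a positive score there. Each training row of the second type has score
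\[
a_i^Ty\geq ry_1+\tfrac23(1-r^2)\geq-\tfrac14+\tfrac12>0 .
\]
Thus the algorithm stops at $\zeta$ or before, with $y_1<0$. This also holds if it first tests $v=\mathbf 1$ as in \cite{chan}, since that is $\zeta=0$. Every unseen row of the second type is misclassified, so the error is at least $(1-q)(1-\eta/2)\geq1-\eta$. Theorem 1 is proved.

\subsection{The end of the path}

Take a sample of size $n=M+1$, and let $x^i$ be the center computed without row $i$. The objective without row $i$ is $1$-strongly convex and has gradient $w_ia_i$ at $x$. So $\|x-x^i\|\leq w_i$, and
\begin{equation}\label{loo}
a_i^Tx^i\leq0\quad\Longrightarrow\quad\frac1{w_i}-\delta\leq w_i .
\end{equation}

\subsubsection{Lemma on small parameters}
For $D\geq1$,
\begin{equation}\label{small}
\Prob\big(\exists\delta\in[0,D],\ a_0^Tx(\delta)\leq0\big)\leq\frac{7D}{\rho\sqrt M}.
\end{equation}

\paragraph{proof}
Differentiate $\delta\mathbf 1+AA^Tw=1/w$ and take the scalar product with $w'$. This gives $\sum_i(w_i'/w_i)^2\leq-\mathbf 1^Tw'$. Hence
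\[
\sum_i\Big(\int_0^D\frac{|w_i'|}{w_i}\,d\delta\Big)^2\leq D\,\mathbf 1^Tw(0)\leq\frac{D\sqrt n}\rho .
\]
So $\log w_i$ varies by more than $1$ for at most $D\sqrt n/\rho$ indices.

Suppose another index satisfies the left side of (\ref{loo}) for some $\delta\in[0,D]$. Then $w_i(\delta)\geq1/(D+1)$, and so $w_i(0)\geq1/(e(D+1))$. At most $e(D+1)\sqrt n/\rho$ indices do so. Since $1+2e<7$, exchangeability concludes.

\subsubsection{Negative parameters}
For $\delta=-D$, (\ref{opt}) gives $\mathbf 1^Tw\leq\sqrt n/\rho+D/\rho^2$. By (\ref{loo}), each leave-one-out error has $w_i\geq\max(1,D)$. Exchangeability gives the second upper bound of Theorem 3. The first one is (\ref{small}) with $D=1$.

\subsection{The cost of one test}

\subsubsection{Lemma on a single test}
Fix $\delta$ with $\delta^3\geq\sqrt M/\rho$. Then
\begin{equation}\label{one}
\Prob\big(Ax(\delta)>\mathbf 0,\ a_0^Tx(\delta)\leq0\big)\leq C\tau(\delta),\qquad
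\tau(\delta)=\frac{1+(\sqrt M/\delta)^{1/2}}{\rho^2\sqrt M}.
\end{equation}
The proof occupies 3.5.2 to 3.5.6. The claim is trivial for bounded $M$. So we assume that $M$, and hence $\delta$, exceeds a large constant. Put $\beta=1/\delta$. The assumption on $\delta$ gives $\beta^2/\rho^2\leq\tau$, and clearly $1/M\leq\tau$.

\subsubsection{Bounded weights}
Define
\[
\phi(s)=\frac1{1+s}\ \ (s\geq0),\qquad\phi(s)=\frac{11}6-e^{2s}+\frac{e^{6s}}6\ \ (s<0),
\]
and put $\omega(z)=\beta\phi(\beta z)$ and $\kappa=-\omega'>0$. For a sample $S$, let $\tilde x(S)$ be the solution of $x=\sum_i\omega(a_i^Tx)a_i$. It is the minimizer of a $1$-strongly convex function. By (\ref{opt}), it equals $x(\delta)$ whenever $x(\delta)$ separates $S$.

With $z_i=a_i^T\tilde x(S)$, define
\[
G=\sum_i\kappa(z_i)a_ia_i^T,\qquad H=I+G,\qquad V_S(a)=a^TH^{-1}GH^{-1}a,
\]
\[
\chi(z)=\min(1,\max(0,-\beta z)),\qquad\Xi^2=\sum_i\chi(z_i)^2,\qquad\Lambda=1+\beta^2\Xi^2 .
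\]
Here $V_S(a)$ is a proxy for the variance of the score of $a$, and $\Xi\geq0$ vanishes when $S$ is separated.

The appendix proves the following deterministic facts for samples of size $n$ with $M\leq n\leq M+2$. In them, $\|a\|\leq1$ and $g=a^T\tilde x(S)$. Superscripts denote deleted rows, and $\bar g$ is the average of the $g^i$.
\begin{enumerate}
\item[(a)] $\|\tilde x-\tilde x^i\|\leq2\beta$, and at most $2\delta\sqrt n/\rho$ indices have $z_i\leq\delta$.
\item[(b)] $|\Xi-\Xi^i|\leq C$, and $\sum_i(\Xi-\Xi^i)^2\leq C(1+\beta\sqrt M/\rho)\leq C\delta^2$.
\item[(c)] $\sum_i(g-g^i)^2\leq C\Lambda$, and $\sum_{i<j}(g-g^i-g^j+g^{ij})^2\leq C\beta^2\Lambda^2$.
\item[(d)] $V_{S\cup a}(a)\leq C\big(\sum_i(g^i-\bar g)^2+g^2/n+\beta^2\big)$.
\item[(e)] If $s^2\leq c\rho^2\delta/\sqrt M$, then at most $Cs^2\delta^2/\rho^4$ indices satisfy both $|z_i|\leq\delta$ and $V_S(a_i)\leq s^2$.
\end{enumerate}

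\subsubsection{Reduction to a window}
Let $S$ be the training sample. Suppose that $\tilde x(S)$ separates $S$ and that $a_0^T\tilde x(S)<-4\beta$. By (a), $a_0$ then has the strictly smallest score in $S\cup a_0$. This has probability at most $1/(M+1)$. So it remains to bound the probability of
\[
\mathcal E=\{\tilde x(S)\text{ separates }S,\ \ -4\beta\leq a_0^T\tilde x(S)\leq0\}.
\]

First suppose that $\E\,\Xi(S)\geq\delta$. On $\mathcal E$, the sample $S\cup a_0$ has $\Xi\leq C$ and $z_0\leq\delta$, whereas $\E\,\Xi(S\cup a_0)\geq\delta-C$. Apply exchangeability with (a), and Chebyshev's inequality with (b) and (\ref{es}):
\[
\Prob(\mathcal E)\leq\min\Big\{1,\frac{C\delta}{\rho\sqrt M}\Big\}\times C\beta^2\Big(1+\frac{\beta\sqrt M}\rho\Big)\leq\frac{C\beta^2}{\rho^2}\leq C\tau .
\]

From now on, $\E\,\Xi(S)<\delta$. Then (b) and (\ref{es}) give $\E\,\Xi^2\leq C\delta^2$. They also give $\Var(\Xi^2)\leq C\delta^2\,\E(2\Xi+C)^2\leq C\delta^4$. Hence $\E\Lambda^2\leq C$.

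\subsubsection{Anti-concentration of one score}
Condition on $a_0=a$ and let $g=a^T\tilde x(S)$. Let $\sigma^2$ be the variance of the linear part of its Hoeffding decomposition, and put $s(a)=\sigma+\beta$. By (c) and (\ref{es}),
\begin{equation}\label{mom}
\sum_I\binom{|I|}2\E g_I^2\leq C\beta^2,\qquad
\Var\,g\leq\sum_I|I|\,\E g_I^2\leq Cs(a)^2,\qquad\Var\,g\leq C .
\end{equation}

If $\sigma>0$, apply (\ref{be}) to $(g-\E g)/\sigma=L+R$. Here $L$ is the linear part, and $R_i$ is the expectation of $R$ over row $i$. By (a), $|\xi_i|\leq4\beta/\sigma$. By (\ref{mom}), both $\E R^2$ and $\sum_i\E(R-R_i)^2$ are at most $C\beta^2/\sigma^2$. So Cauchy's inequality bounds (\ref{be}) by $C\beta/\sigma$. The window has normal probability at most $C\beta/\sigma$ too. As probabilities are at most $1$, in all cases
\begin{equation}\label{window}
\Prob(-4\beta\leq g\leq0)\leq C\beta/s(a).
\end{equation}

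Call $a$ \emph{critical} if $|\E g|\leq\min\{\delta/2,\ 8\sqrt M\,s(a)\}$. If $a$ is not critical, then $|\E g|\geq8\beta$. In that case Chebyshev's inequality and (\ref{mom}) bound the left side of (\ref{window}) by $C(\beta^2+1/M)\leq C\tau$.

\subsubsection{Few critical points have a small variance}
Let $a$ be critical. Let $S'$ be $S$ with one more independent row. Apply (d) to $S'$. The jackknife identity, (\ref{mom}) and $|\E g|\leq8\sqrt M\,s(a)$ give
\[
\E V_{S'\cup a}(a)\leq Cs(a)^2 .
\]
Also $|\E g|\leq\delta/2$ and $\Var\,g\leq C$. So, with probability at least $1/2$ over $S'$,
\[
|a^T\tilde x(S'\cup a)|\leq\delta\qquad\text{and}\qquad V_{S'\cup a}(a)\leq Cs(a)^2 .
\]
When $a=a_0$ is random, $S'\cup a_0$ is an i.i.d.\ sample. Exchangeability with (a) and (e) therefore gives
\begin{equation}\label{mass}
\Prob(a_0\text{ critical})\leq\frac{C\delta}{\rho\sqrt M},\qquad
\Prob(a_0\text{ critical},\ s(a_0)\leq s)\leq\frac{Cs^2\delta^2}{\rho^4M}.
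\end{equation}
The second bound holds for all $s\leq s_*=c\rho(\delta/\sqrt M)^{1/2}$.

\subsubsection{Integration}
We integrate (\ref{window}) over the critical points, using (\ref{mass}). Those with $s(a)>s_*$ contribute at most
\[
\frac{C\delta}{\rho\sqrt M}\times\frac\beta{s_*}\leq C\tau .
\]
Among the others, the mass with $\beta/s(a)\geq t$ is at most $C/(\rho^4Mt^2)$. So they contribute at most
\[
C\int_0^\infty\min\Big\{1,\frac C{\rho^4Mt^2}\Big\}\,dt\leq\frac C{\rho^2\sqrt M}\leq C\tau .
\]
This proves (\ref{one}).

\subsubsection{Total cost}
Let $D=(K^2\sqrt M/\rho^2)^{1/3}\geq1$. Use (\ref{small}) for all tests up to $D$, and (\ref{one}) for each test above $D$:
\[
\E\,\err(x)\leq\frac{7D}{\rho\sqrt M}+CK\tau(D)\leq C\Big(\frac{K^2}{\rho^5M}\Big)^{1/3}+\frac{CK}{\rho^2\sqrt M}.
\]
If $K^2\leq\rho^5M$, the first term dominates. Otherwise the claim is trivial. This is the upper bound of Theorem 2.

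\subsection{Matching instances}

\subsubsection{A scalar equation}
Take orthonormal vectors $e_1,e_2,e_3$ and $f_j$, for $1\leq j\leq M^3$. Consider three types of rows, with $j$ uniform:
\[
\begin{array}{lll}
\text{type 1:}&2\rho e_1+\frac12f_j&\text{with probability }\epsilon,\\[2pt]
\text{type 2:}&\frac12e_1+\sqrt t\,e_3&\text{with probability }t,\\[2pt]
\text{type 3:}&-\alpha e_1+\frac12e_2&\text{with probability }1-\epsilon-t .
\end{array}
\]
For $\alpha,\epsilon,t\in[0,1/4]$ and $\rho\leq1/6$, this distribution is in $\mathcal P_\rho$, with $u=(e_1+e_2)/\sqrt2$. Let $n_1,n_2,n_3$ be the sample counts, and let $z$ be the first coordinate of $x(\delta)$. If $z\leq0$, all unseen rows of type 1 are errors, so $\err(x(\delta))\geq\epsilon/2$.

Let $W(b,d)=2/(b+\sqrt{b^2+4d})$ be the positive root of $dw^2+bw=1$. It satisfies
\begin{equation}\label{root}
\partial_b\log W=-1/\sqrt{b^2+4d}.
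\end{equation}
Group identical rows together. A group of $k$ rows $pe_1+qe$ is the only one using the direction $e$. By (\ref{opt}), its rows have weight $W(\delta+pz,kq^2)$. So $z$ is the zero of
\[
\Psi(z,\delta)=z-\sum_{\text{groups}}kp\,W(\delta+pz,kq^2),
\]
which is increasing in $z$. In particular, $z\leq0$ if and only if $\Psi(0,\delta)\geq0$.

\subsubsection{Lower bounds of Theorem 3}
Take $t=0$, $\alpha=1/4$ and $\epsilon=1/(256(D+1)\rho\sqrt M)$. With probability at least $1/2$, we have $n_1\leq2\epsilon M$, and then $n_3\geq M/2$.

At $z=0$ and for every $\delta\in[-D,1]$, type 1 has weights at most $4(D+1)$, and type 3 has weight at least $1/\sqrt M$. Thus
\[
\Psi(0,\delta)\geq\sqrt M/8-16\rho\epsilon M(D+1)>0 .
\]
So all these centers have error at least $\epsilon/2$ simultaneously. The case $D=0$ gives the first lower bound, and $D\leq\rho\sqrt M$ gives the second.

\subsubsection{Lower bound of Theorem 2}
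Let $c_0$ be a small constant, and put
\[
\epsilon=c_0\min\{1,(K^2/(\rho^5M))^{1/3}\},\qquad t=\rho\epsilon,\qquad\bar\delta=20t\sqrt M\leq\sqrt M/2 .
\]
Once $c_0$ is chosen, the assumption $M\geq C/\rho^2$ makes $\bar\delta$ and $tM$ as large as needed. The other constants below do not depend on $c_0$.

Choose $\alpha$ so that $\Psi(0,\bar\delta)=0$ when the counts equal their means and no $f_j$ is repeated. In this equation, types 1 and 2 contribute at most $\frac52tM/\bar\delta=\sqrt M/8$ in absolute value. Type 3 contributes at least $\alpha\sqrt M/2$. So $\alpha\leq1/4$.

With probability at least $1/2$, no $f_j$ is repeated and each count is within three standard deviations of its mean. Assume this event. Each of the three contributions then changes by a relative amount $O((tM)^{-1/2})$, so $|\Psi(0,\bar\delta)|\leq C/\sqrt t$.

Consider the box $|z|,|\delta-\bar\delta|\leq\bar\delta/4$. There, (\ref{root}) gives $-\partial_bW=\Theta(\bar\delta^{-2})$ for types 1 and 2, and $|\partial_bW|\leq C/M$ for type 3. As $t$ is small,
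\[
c/t\leq\partial_\delta\Psi\leq C/t,\qquad\partial_z\Psi\geq c/t .
\]
So $\Psi(0,\cdot)$ has a zero $\delta^*$ with $|\delta^*-\bar\delta|\leq C_1\sqrt t$, for a constant $C_1$.

Type 3 has the largest value of $kq^2$. By (\ref{root}), the ratios of the other weights to its weight, at $z=0$, decrease with $\delta$. Hence $\Psi(0,\delta)\geq0$ for \emph{all} $\delta\geq\delta^*$.

Now schedule the $K$ values
\[
\bar\delta+C_1\sqrt t\,(1-2k/K),\qquad k=0,\dots,K-1,
\]
followed by values below $1$. One of them lies in $[\delta^*,\delta^*+2C_1\sqrt t/K]$. At this value, the derivative bounds give $-C\sqrt t/K\leq z\leq0$. Training rows of type 3 have a positive score. Those of type 2 have score at least $c\bar\delta-C>0$. Those of type 1 have score at least
\[
\frac c{\bar\delta}-\frac{C\rho\sqrt t}K,
\]
which is positive because $\rho\sqrt t\,\bar\delta/K\leq20c_0^{3/2}$. Thus the algorithm stops at some $\delta\geq\delta^*$, with error at least $\epsilon/2$. Theorem 2 is proved. The argument also applies to any schedule containing these $K$ values.

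\subsection{Effect of the decay}

Consider a fixed geometric schedule with $\theta\leq1/2$, and repeat 3.5.7 with $D=(\sqrt M/(\rho\theta)^2)^{1/3}$. Between $D$ and $\sqrt M$, the sum of the $\tau(\delta_k)$ is bounded by a geometric series. Each test above $\sqrt M$ costs $C/(\rho^2\sqrt M)$. For $\delta_0\leq M$, this gives
\[
\E\,\err(x)\leq\frac C{(\rho^5\theta^2M)^{1/3}}+\frac{C\log M}{\rho^2\theta\sqrt M},
\]
and the last term is absent when $\delta_0\leq\sqrt M$.

For halving from $\sqrt M$, this bound is tight. Indeed, take $K=1$ in 3.6.3 and decrease $c_0$ by a factor at most $4$, so that the required test belongs to the schedule.

For $\delta_0=M$, the error tends to $0$ at every constant margin if $\theta\sqrt M/\log M\to\infty$. By Theorem 1, it need not do so if $\theta\sqrt M$ is bounded. This logarithmic gap in $\theta$ is left open.

\section{APPENDIX}

This appendix proves the facts (a) to (e) of 3.5.2. No randomness is involved.

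\subsection{Background estimates}

Write $x=\tilde x(S)$, $\omega_i=\omega(z_i)$, $\kappa_i=\kappa(z_i)$ and $\|v\|_H^2=v^THv$, and define $\|v\|_G$ likewise.

\subsubsection{The weights}
The function $\phi$ is twice differentiable, with a Lipschitz second derivative. For $s<0$, we have $e^{2s}\leq-\phi'(s)\leq2e^{2s}$. Direct differentiation gives
\[
0<\omega\leq2\beta,\quad\kappa\leq2\omega^2,\quad|\omega''|\leq C\beta\kappa,\quad|\omega'''|\leq C\beta^2\kappa,\quad
\frac12\leq1+\frac{z\kappa(z)}{\omega(z)}\leq2,
\]
where the bound on $\omega'''$ holds away from $0$. Moreover $\omega^2\leq C\kappa$ for $z\geq-\delta$, and $\kappa\geq c\beta^2$ for $|z|\leq2\delta$.

We have $\|x\|^2=\sum_i\omega_iz_i\leq n$, and so $\sum_i\omega_ia_i^Tu\leq\sqrt n$. Consequently,
\begin{equation}\label{sums}
\sum_i\omega_i\leq\frac{\sqrt n}\rho,\qquad
\sum_i\omega_i^2\leq\frac{2\beta\sqrt n}\rho\leq C\delta^2,\qquad
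\|u\|_G^2\leq4\beta\sqrt n .
\end{equation}
At most $\Xi^2$ scores are below $-\delta$, so
\begin{equation}\label{cov}
\sum_i\omega_i^2a_ia_i^T\preceq C\Lambda H .
\end{equation}

\subsubsection{Deleting one or two rows}
For a set $J$ of at most two indices, let $\Phi_J(p)=p-\sum_{l\notin J}\omega(a_l^Tp)a_l$. This is the gradient of a $1$-strongly convex function, and its zero is $x^J$. Since $\Phi_J(x)=\sum_{i\in J}\omega_ia_i$, we get $\|x-x^J\|\leq\sum_{i\in J}\omega_i$.

On the ball of radius $4\beta$ around $x$, each $\kappa(a_l^Tp)$ equals $(1+O(\beta^2))\kappa_l$. Each deleted term of the Jacobian has norm $O(\beta^2)$. So the Jacobian of $\Phi_J$ lies between $(1-C\beta^2)H$ and $(1+C\beta^2)H$. Integrating it from $x^J$ to a point $p$ of this ball gives
\begin{equation}\label{newton}
\|p-x^J-H^{-1}\Phi_J(p)\|_H\leq C\beta^2\|\Phi_J(p)\| .
\end{equation}
In particular, with $\Delta_i=x-x^i$ and $d_i=\omega_iH^{-1}a_i$,
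\begin{equation}\label{first}
\|d_i\|_H\leq\omega_i,\qquad\|\Delta_i-d_i\|_H\leq C\beta^2\omega_i,\qquad\sum_id_id_i^T\preceq C\Lambda H^{-1}.
\end{equation}
The last bound follows from (\ref{cov}).

\subsection{Proof of the five facts}

\subsubsection{Proof of (a)}
The bound on $\Delta_i$ was just proved. A score $z_i\leq\delta$ has $\omega_i\geq\beta/2$, so (\ref{sums}) gives the count.

\subsubsection{Proof of (b)}
Removing the term $i$ changes $\Xi$ by at most $\chi(z_i)^2/\Xi$, or by $0$ if $\Xi=0$. The squares of these changes sum to at most $1$.

Moving from $x$ to $x^i$ changes $\chi(z_l)$ only if $|z_l|\leq2\delta$, and then by at most $\beta|a_l^T\Delta_i|\leq C\sqrt{\kappa_l}\,|a_l^T\Delta_i|$. So this move changes $\Xi$ by at most $C\|\Delta_i\|_H\leq C\omega_i$. Now use (\ref{sums}).

\subsubsection{Proof of (c)}
Let $y=H^{-1}a$, so that $\|y\|_H\leq1$. Let $\psi_i=a^Td_i=\omega_ia_i^Ty$. By (\ref{first}) and (\ref{sums}),
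\begin{equation}\label{psi}
\|\psi\|^2\leq C\Lambda,\qquad\sum_i(g-g^i-\psi_i)^2\leq C\beta^4\sum_i\omega_i^2\leq C\beta^2 .
\end{equation}
This proves the first claim.

For the second claim, take $J=\{i,j\}$ and $p=x-\Delta_i-\Delta_j$. Then $a^T(x^J-p)=g-g^i-g^j+g^{ij}$. We know that
\[
\Phi_J(x)=\omega_ia_i+\omega_ja_j,\qquad\Phi_J(x^i)=\omega(z_j-a_j^T\Delta_i)a_j,
\]
and symmetrically for $\Phi_J(x^j)$. Taylor's formula gives
\[
\Phi_J(p)-\Phi_J(x^i)-\Phi_J(x^j)+\Phi_J(x)
=-\sum_{l\notin J}\big(\omega''(z_l)+O(\beta^3\kappa_l)\big)(a_l^T\Delta_i)(a_l^T\Delta_j)a_l .
\]
Use (\ref{first}), the bound $\kappa_l\leq4\beta\omega_l$, and $\sum_l\kappa_l|a_l^Tv||a_l^Tv'|\leq\|v\|_H\|v'\|_H$. They yield $\|\Phi_J(p)\|\leq C\beta\omega_i\omega_j$, and more precisely
\[
\Phi_J(p)=\kappa_j(a_j^Td_i)a_j+\kappa_i(a_i^Td_j)a_i-\sum_l\omega''(z_l)(a_l^Td_i)(a_l^Td_j)a_l+O(\beta^3\omega_i\omega_j).
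\]
The terms $l\in J$ have been added to the sum, as they fit in the remainder. Put $T=\sum_l\omega''(z_l)(a_l^Ty)a_la_l^T$. By (\ref{newton}),
\[
g-g^i-g^j+g^{ij}=d_i^TTd_j-\kappa_j(a_j^Td_i)(a_j^Ty)-\kappa_i(a_i^Td_j)(a_i^Ty)+O(\beta^3\omega_i\omega_j).
\]

We sum the squares of each term over $i,j$. The remainder gives $C\beta^6\delta^4=C\beta^2$, by (\ref{sums}). By (\ref{first}), each of the two middle terms gives at most
\[
C\Lambda\sum_j\kappa_j^2(a_j^Ty)^2\leq C\beta^2\Lambda .
\]
The first term gives at most $C\Lambda^2\,\mathrm{tr}(H^{-1}TH^{-1}T)$.

To bound this trace, we use a standard computation with leverage scores. Let $P_{lk}=\sqrt{\kappa_l\kappa_k}\,a_l^TH^{-1}a_k$ and $b_l=\omega''(z_l)(a_l^Ty)/\kappa_l$. As $0\preceq P\preceq I$, we have $\sum_kP_{lk}^2\leq P_{ll}\leq\kappa_l$. Therefore
\[
\mathrm{tr}(H^{-1}TH^{-1}T)=\sum_{l,k}b_lb_kP_{lk}^2\leq\sum_lb_l^2\kappa_l\leq C\beta^2\|y\|_G^2\leq C\beta^2 .
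\]

\subsubsection{Proof of (d)}
Since $a=Hy$ and $x=\sum_i\omega_ia_i$,
\[
g=y^THx=\sum_i\psi_i\Big(1+\frac{z_i\kappa_i}{\omega_i}\Big).
\]
The coefficients lie in $[1/2,2]$. So the average $\bar\psi$ satisfies $n|\bar\psi|/2\leq|g|+2\sqrt n\,\|\psi-\bar\psi\mathbf 1\|$, and
\[
\|\psi\|\leq5\|\psi-\bar\psi\mathbf 1\|+2|g|/\sqrt n .
\]
Also $V_S(a)=\|y\|_G^2\leq2\|\psi\|^2$. Together with (\ref{psi}), this gives the bound (d) for $V_S(a)$.

Adding the row $a$ moves $x$ by at most $2\beta$. As in 4.1.2, the new matrix $H^+$ lies between $(1-C\beta^2)H$ and $(1+C\beta^2)H$, and $G^+\preceq2G+C\beta^2I$. Hence $\|(H^+)^{-1}a-y\|_H\leq C\beta^2$, and $V_{S\cup a}(a)\leq4V_S(a)+C\beta^2$.

\subsubsection{Proof of (e)}
Suppose that $k\geq1$ indices satisfy both conditions. Let $\bar a$ be the average of their rows, and let $\bar y=H^{-1}\bar a$. By convexity, $\|\bar y\|_G\leq s$. The margin assumption and (\ref{sums}) give
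\[
\rho\leq u^T\bar a=u^T\bar y+u^TG\bar y\leq\|\bar y\|+2s(\beta\sqrt n)^{1/2}\leq\|\bar y\|+\rho/2 .
\]
So $\bar a^T\bar y=\|\bar y\|_H^2\geq\rho^2/4$. Each of the $k$ indices has $\kappa_i\geq c\beta^2$. By Cauchy's inequality,
\[
s^2\geq\|\bar y\|_G^2\geq c\beta^2k\,(\bar a^T\bar y)^2\geq c\beta^2k\rho^4,
\]
which is (e).

\end{document}
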